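\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Doubling the Width Is Necessary and Sufficient for Eliminating Bad Local Minima and Decreasing Paths to Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Sun and Srikant showed that regularization can remove both bad local minima and decreasing paths to infinity from the loss of certain networks with more neurons than samples. We determine how much over-parameterization this requires in binary classification: a factor of two, whatever the number of samples. For any deep ReLU network of width $k\ge2$, we give an explicit coercive regularizer on the fully connected network of width $2k$ with one more layer. On every dataset, separable or not, every local minimum then competes with all networks of the original architecture and of bounded norm, to any prescribed accuracy. For the hinge loss and a small enough coefficient, every local minimum is global. Conversely, there is an architecture of width $k$ for which no model with $2k-1$ first-layer neurons attains a certain constant accuracy, whatever its depth, activation and coercive regularizer. The lower bound compares three noisy distributions in a cycle, so that the unknown regularizer cancels. We also show that no constant factor suffices for the square loss.
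\end{abstract}

\section{Introduction}

How many extra neurons does a good landscape cost? For bad local minima alone, one special neuron is enough \cite{lsls}. That construction, however, can turn a bad minimum into a path to infinity along which the loss decreases \cite{kk,sk}. Liang, Sun and Srikant \cite{lss} therefore asked for two properties together: all local minima should be good, and the loss should be \emph{coercive}, meaning that it tends to infinity with the norm of the parameters.

They obtained both properties on $n$ samples in $\R^d$ for a shallow network with $n+1$ rectified quadratic neurons, and for a single-channel convolutional network with more than $dn$ such neurons in its last layer. In their results, a good minimum is one with zero training error. For quadratically separable data they reduced the width to $O(d)$, and they asked whether a suitable activation can remove the dependence on $n$ in general.

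This dependence matters. A network with one neuron per sample can fit any labels, and it must grow as data accumulate even if a small network solves the task. We therefore measure over-parameterization against the network that solves the task, and ask:
\begin{center}
\emph{How wide must a network be for some coercive regularizer to make\\ every local minimum as good as the best network of width $k$?}
\end{center}
For binary classification, the answer in the worst case over architectures is exactly $2k$.

\subsection{Our Strategy: Keeping a Spare Copy of the Network}

The proof in \cite{lss} first finds an inactive neuron and then perturbs it. The inactive neuron comes from counting: the derivatives of the loss at the samples have $n$ degrees of freedom, and each active neuron imposes one equation on them.

We keep these two steps but replace the neuron by a whole copy of the network, whose output is clipped at a trainable level. With two copies, we can raise one level and lower the other by the same amount. Clipping bounds the curvature of the loss in this direction independently of the data. A penalty on the product of the levels then makes the curvature negative, so one copy vanishes at every local minimum. By homogeneity, the vanished copy is arbitrarily close to a scaled version of every network of the original architecture.

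For the converse, suppose that two classifiers use disjoint groups of $k$ inputs and that the data slightly favor the second. A landscape without bad minima must offer an almost non-increasing path from the first to the second. With fewer than $2k$ first-layer neurons, some point of this path has poor outputs where the two classifiers agree. A regularizer could reward that point enough to cancel the barrier, but we show that the reward creates a bad minimum on other data.

\subsection{Overview of Main Results}

\begin{itemize}[leftmargin=*]
\item Two clipped copies of any layered ReLU network, with an explicit regularizer, have a coercive loss whose local minima all compete with the best network of the original architecture (Theorem~\ref{thm:two}). For the hinge loss and a small enough coefficient, they are all global minima.
\item A regularizer alone gives the same conclusions for the standard fully connected network of twice the width and one more layer (Theorem~\ref{thm:fc}).
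\item Width $2k-1$ fails for every regularizer, with an error that does not shrink as $k$ grows (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states these results. Section~\ref{sec:disc} treats separable data, regression and local search. Theorems~\ref{thm:two} and~\ref{thm:lower} are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof3}. The remaining proofs are in the appendix.

\subsection{Related Works}

The closest results are \cite{lss} and its sequel \cite{lss2}, which treats shallow ReLU networks with $n+1$ neurons. For ordinary weight decay, Boursier et al.\ \cite{bbel} show that most activation regions of a shallow network are free of spurious minima at width roughly $\min(n^d,2^n)$. Haeffele and Vidal \cite{hv} proved that a zero subnetwork at a local minimum certifies global optimality for sums of homogeneous networks. We use this principle, and show how to force such a subnetwork to exist when there are only two. Pieper and Petrosyan \cite{pp} use concave penalties to obtain sparse and accurate local solutions for shallow networks whose width is itself an optimization variable.

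A factor of two also appears in the work of Kuditipudi et al.\ \cite{kud}, who connect two solutions by a path of low loss when half of the neurons in each can be dropped. Such paths do not exclude bad local minima. Negative results such as \cite{ss,vbb,bbel} concern a particular objective. We know of no earlier sharp lower bound on the width that holds for all regularizers.

Several of our tools are standard. Trainable clipping levels appear in \cite{pact}, exact penalties in \cite{clarke}, and oscillating narrow networks in \cite{tel}. Cancelling an unknown function along a cycle of inequalities is the idea behind cyclic monotonicity \cite{rock}.

\subsection{Discussions on the Scope of the Results}

Our results describe geometry and give no bound on running time. A vanished copy can be a very degenerate saddle point, and leaving it may require finding a better network. Some obstacle of this kind is to be expected, since learning intersections of halfspaces is cryptographically hard \cite{ks}. Furman et al.\ \cite{fur} find a similar coexistence of hardness and benign minima in tree tensor networks.

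For the logistic loss, the doubling theorem uses a small output scale and controls the quality of the classifier. Our bound on the logistic risk itself uses more copies (Proposition~\ref{prop:many}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Base network.} Let $g_w(x)$ be a fully connected ReLU network with scalar output, $l\ge2$ affine layers and parameters $w=(W_j,b_j)_{j=1}^l$. Its width is the size of its largest hidden layer. For $s\ge0$, define the \emph{dilation} $s\circ w$ and the cost $N(w)$ by
\[
s\circ w=\big(s^{1/l}W_j,\;s^{j/l}b_j\big)_{j=1}^l,\qquad
N(w)=\sum_{j=1}^l\Big(\|W_j\|_F^{\,l}+\|b_j\|_2^{\,l/j}\Big).
\]
The function $N$ is coercive and vanishes only at zero. The dilation is continuous in $s$, and
\begin{equation}\label{eq:hom}
0\circ w=0,\qquad g_{s\circ w}=s\,g_w,\qquad N(s\circ w)=sN(w).
\end{equation}

\textbf{Branches.} Write $t_+=\max\{t,0\}$ and let
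\[
\chi(t,c)=(t+c)_+-(t-c)_+-c=\sgn(tc)\min\{|t|,|c|\}.
\]
A \emph{branch} has parameters $z=(w,c)$ and output $\phi_z=\chi(g_w,c)$. With $s\circ z=(s\circ w,sc)$ we have $\phi_{s\circ z}=s\phi_z$. We write $\bar g_w=\chi(g_w,1)$ for the base network clipped to $[-1,1]$. The \emph{$M$-branch network} has parameters $\theta=(z_1,\dots,z_M)$, and we set
\[
f_\theta=\sum_{j=1}^M\phi_{z_j},\qquad T(\theta)=\sum_{j=1}^M|c_j|,\qquad N(\theta)=\sum_{j=1}^MN(w_j).
\]
Thus $|f_\theta|\le T(\theta)$ everywhere.

\textbf{General models.} A \emph{model of first-layer width $m$} is any family $f_\theta(x)=\Phi(W(\theta)x;\theta)$, $\theta\in\R^p$, where $W:\R^p\to\R^{m\times d}$ and $\Phi:\R^m\times\R^p\to\R$ are continuous. Nothing else is assumed about the layers after the first.

\textbf{Loss and error.} A dataset is a finite list of pairs $(x_i,y_i)\in[-1,1]^d\times\{-1,1\}$, $i\in[n]$. Repetitions and conflicting labels are allowed. We write $\E_n$ for the average over the dataset. For a univariate loss $\ell$ and a regularizer $V$, the empirical loss is
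\[
L_n(\theta)=\E_n\,\ell(-yf_\theta(x))+V(\theta).
\]
Local minima are not required to be strict. We assess a function $f$ by its training error and its hinge error,
\[
R_n(f)=\E_n\,\mathbb I\{yf(x)\le0\},\qquad H_n(f)=\E_n\,(1-yf(x))_+.
\]
Always $R_n\le H_n$, and clipping to $[-1,1]$ does not increase $H_n$. If $|f|\le1$, then
\begin{equation}\label{eq:hinge}
H_n(f)=1-\E_n\,yf(x)=\int_{-1}^1R_n(f-t)\,dt .
\end{equation}
So $H_n(f)/2$ is then the expected training error at a uniformly random threshold.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

We make one assumption on the loss and no further assumption on the data.

\begin{assumption}[Loss function]\label{as:loss}
The function $\ell:\R\to[0,\infty)$ is convex, non-decreasing and $1$-Lipschitz. Its restriction to $[-1,1]$ has a $\beta$-Lipschitz derivative, and $a:=\ell'(0)>0$.
\end{assumption}

\textbf{Remark:} The hinge loss $(1+t)_+$ has $(a,\beta)=(1,0)$. The logistic loss $\ln(1+e^t)$ has $(a,\beta)=(1/2,1/4)$.

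The upper and lower bounds concern the following property.

\begin{definition}[Benign landscape]\label{def:benign}
Fix a loss $\ell$, a base network $g$ and numbers $B,\e>0$. A model \emph{admits a $(B,\e)$-benign landscape} for $g$ if there are a continuous coercive regularizer $V$ and an output scale $\tau>0$ such that, on every dataset, every local minimum $\theta$ of $L_n$ satisfies
\[
H_n(f_\theta/\tau)\le H_n(\bar g_w)+\e\qquad\text{for all $w$ with }N(w)\le B.
\]
\end{definition}

\subsection{Two-Branch ReLU Network}

For the two-branch network, consider the regularizer
\begin{equation}\label{eq:V}
V(\theta)=2\big(|c_1|+|c_2|-\tau\big)_++\kappa|c_1c_2|+\lambda\big(N(w_1)+N(w_2)\big).
\end{equation}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{as:loss} hold, and let $\tau\in(0,1]$, $\kappa>2\beta$ and $\lambda>0$. On every dataset, the following hold.
\begin{itemize}[leftmargin=2em]
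\item[(1)] Both $V$ and $L_n$ are coercive.
\item[(2)] At every local minimum $\theta$, all parameters of one branch are zero, $|f_\theta|\le\tau$, and
\[
H_n(f_\theta/\tau)\le H_n(\bar g_w)+\frac{\lambda N(w)+2\kappa\tau}{a}\qquad\text{for every }w.
\]
\item[(3)] For the hinge loss and $\tau=1$, every local minimum satisfies $L_n(\theta)\le\min L_n+\kappa$. Moreover, there is $\kappa_0>0$, depending on the base network, the dataset and $\lambda$, such that for $\kappa<\kappa_0$ every local minimum is global.
\end{itemize}
\end{theorem}

Let $R_n^*=\min_wR_n(g_w)$. Dilating a minimizer by a large factor gives $w_0$ with $H_n(\bar g_{w_0})\le2R_n^*$.

\begin{corollary}\label{cor:error}
If in addition $\lambda N(w_0)+2\kappa\tau<a/n$, then every local minimum satisfies $R_n(f_\theta)\le2R_n^*$, and $R_n(f_\theta-t)\le R_n^*$ for some threshold $t$. In particular, if the base network can separate the data, every local minimum has zero training error.
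\end{corollary}

\begin{proof}
Part (2) gives $H_n(f_\theta/\tau)<2R_n^*+1/n$. Apply $R_n\le H_n$ and \eqref{eq:hinge}, and note that training errors are multiples of $1/n$.
\end{proof}

\textbf{Remarks:} (i) Each local minimum computes a single clipped base network, so the second branch does not enlarge the class of learned classifiers. (ii) The proof relies on \eqref{eq:hom} and, for the last assertion of (3), on the network being semialgebraic. It applies unchanged to layered networks with convolutions, pooling or Leaky ReLUs.

\subsection{Fully Connected ReLU Network}

The two-branch structure can be imposed by the regularizer instead of the architecture.

\begin{theorem}\label{thm:fc}
Let the base network have hidden widths $k_1,\dots,k_{l-1}$, and let $F$ be the fully connected ReLU network with hidden widths $2k_1,\dots,2k_{l-1},4$. Under the hypotheses of Theorem~\ref{thm:two}, there is an explicit continuous coercive regularizer for $F$, depending only on the architecture and on $\tau,\kappa,\lambda$, such that on every dataset:
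\begin{itemize}[leftmargin=2em]
\item[(1)] the loss of $F$ is coercive and has the same minimum value as the two-branch loss;
\item[(2)] each of its local minima has the same output function and loss value as some local minimum of the two-branch loss.
\end{itemize}
In particular, $F$ admits a $(B,\e)$-benign landscape for all $B,\e>0$.
\end{theorem}

\textbf{Remark:} A ReLU network with two hidden layers of widths $k_1,k_2$ can interpolate any labels in $[-1,1]$ on $n$ distinct inputs if $4\lfloor k_1/4\rfloor\lfloor k_2/4\rfloor\ge n$ \cite{ysj}. Hence three hidden layers of width at most $8\lceil\sqrt n/2\rceil$ give a coercive loss with zero training error at all local minima, on any such dataset. As in \cite{lss}, the coefficients must be small enough for the dataset.

\subsection{Necessity of Doubling}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:loss} hold and let $k\ge2$. There are a base network $g$ of width $k$, with $O(\log k)$ layers and $d=2k$ inputs, and a number $B$ with the following property. No model of first-layer width at most $2k-1$ admits a $(B,10^{-6}a)$-benign landscape for $g$.
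\end{theorem}

\textbf{Remarks:} (i) By Theorem~\ref{thm:fc}, width $2k$ suffices for this $g$ at every accuracy. The threshold is therefore exact. (ii) The obstruction is not one of expressivity, since width $k$ already represents every competitor. (iii) The regularizer may depend on $g$, $B$ and $\ell$, and it need not be smooth, convex or efficiently computable.

\section{Discussions}\label{sec:disc}

We now examine how the required width changes with the guarantee, and what the results imply for local search.

\subsection{Separable Data}

The proof of Theorem~\ref{thm:lower} uses noisy labels. If we only want zero training error on separable data, one branch is enough.

\begin{proposition}\label{prop:one}
Let Assumption~\ref{as:loss} hold and suppose that $y_ig_{w_0}(x_i)\ge1$ for all $i$. For the one-branch network, take $V(z)=a(1-\frac1{2n})|c|+\lambda N(w)$ with $0<\lambda N(w_0)<\frac a{2n}$. Then $L_n$ is coercive and all its local minima have zero training error.
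\end{proposition}

\textbf{Remark:} This regularizer exploits the known optimal error and pushes every imperfect classifier toward the origin. It shows that zero training error on separable data is a weak requirement, which is why Definition~\ref{def:benign} covers all datasets.

\subsection{Regression}

In this subsection the labels may be real, $Q_n(f)=\E_n\,\tilde\ell(f(x),y)$ for a loss $\tilde\ell\ge0$, and $L_n(\theta)=Q_n(f_\theta)+V(\theta)$. With $M$ branches, every local minimum attains the $1/M$ rate familiar from approximation theory \cite{barron}.

\begin{proposition}\label{prop:many}
Let $\tilde\ell(\cdot,y)$ be convex with a $\beta$-Lipschitz derivative on $\R$. Let $M\ge2$, $\kappa>2\beta$, $\lambda>0$ and $\gamma=\kappa/(M-1)$, and take
\[
V(\theta)=\frac\gamma2T(\theta)^2+\kappa\min_{i\ne j}|c_ic_j|+\lambda N(\theta).
\]
Then $L_n$ is coercive. For every local minimum $\theta$ and every $\theta'$ with any number of branches,
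\[
Q_n(f_\theta)\le Q_n(f_{\theta'})+\frac{\kappa\,T(\theta')^2}{M-1}+\lambda N(\theta').
\]
\end{proposition}

For the square loss, no fixed width gives arbitrary accuracy, even against base networks of width two.

\begin{proposition}\label{prop:square}
Let $\tilde\ell(t,y)=(t-y)^2$. For every $m$, with $d=m+1$, there are $\e>0$ and functions $h_1,\dots,h_d:[-1,1]^d\to[-2,2]$, computed by one ReLU architecture of width two, with the following property. For every model of first-layer width $m$ and every continuous coercive $V$, some local minimum on some dataset satisfies
\[
Q_n(f_\theta)>Q_n(Kh_j+K')+\e K^2
\]
for some $j\in[d]$, $K\ge1$ and $|K'|\le K$.
\end{proposition}

\textbf{Remark:} These competitors have $T\le3K$ and $N=O(K)$. So $O(1/\e)$ branches and a small $\lambda$ rule out the displayed inequality, by Proposition~\ref{prop:many}. We do not determine the optimal dependence on $\e$.

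\subsection{Local Search}

Consider the algorithm that proposes a uniformly random point within a fixed distance of the current one and moves there if $L_n$ decreases. In the setting of Theorem~\ref{thm:two}(3), its loss converges almost surely to at most $\min L_n+\kappa$, from any starting point $\theta_0$ and for any step radius. Indeed, for $\delta>0$, the set $\{\min L_n+\kappa+\delta\le L_n\le L_n(\theta_0)\}$ is compact and contains no local minimum. By continuity and a finite cover, a step from any of its points lowers the loss by a fixed amount with a probability bounded away from zero. The algorithm therefore leaves this set almost surely.

\section{Proof of Theorem~\ref{thm:two}}\label{sec:proof1}

\begin{proof}
Part (1) follows from $\ell\ge0$ and $V\ge2(T-\tau)_++\lambda N$. Let $\theta$ be a local minimum and write $f=f_\theta$. The rest of the proof has three steps.

\textbf{Step 1}: One branch vanishes.

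Suppose that $T=T(\theta)>\tau$, and dilate both branches by $1-s$ for small $s>0$. The data term rises by at most $sT$. The first term of \eqref{eq:V} falls by $2sT$, and the other terms do not rise. This contradicts local minimality, so $|f|\le T\le\tau$. We can now apply the following lemma, proved in the next subsection.

\begin{lemma}\label{lem:inactive}
Let $M\ge2$, $\lambda>0$, and let $\Psi$ be any real function. Suppose that $\theta$ is a local minimum of
\[
L(\theta)=\E_n\,\tilde\ell(f_\theta(x),y)+\Psi(T(\theta))+\kappa\min_{i\ne j}|c_ic_j|+\lambda N(\theta).
\]
If the restriction of each $\tilde\ell(\cdot,y)$ to $[-T(\theta),T(\theta)]$ has a $\beta$-Lipschitz derivative and $\kappa>2\beta$, then $z_j=0$ for some $j$.
\end{lemma}

By symmetry, we may assume that $\theta=(z_1,0)$.

\textbf{Step 2}: The zero branch tests every base network.

For any $z=(w',c)$ with $|c|\le\tau$, consider the continuous path
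\begin{equation}\label{eq:path}
\theta(s)=\big((1-s)\circ z_1,\;s\circ z\big),\qquad 0\le s\le1.
\end{equation}
It starts at $\theta$, keeps $T\le\tau$, and has output $(1-s)f+s\phi_z$. Take $z=\tau\circ(w,1)$, so that $\phi_z=\tau\bar g_w$. The right derivative of $L_n(\theta(s))$ at zero is non-negative:
\[
0\le\E_n\big[\ell'(-yf)\,y\,(f-\tau\bar g_w)\big]+\kappa\tau|c_1|+\lambda\big(\tau N(w)-N(w_1)\big).
\]
Here $\ell'$ is the derivative of the restriction to $[-1,1]$. Since $|\ell'(-yf)-a|\le\beta\tau$ and $|f-\tau\bar g_w|\le2\tau$, we get
\[
a\,\E_n\big[y(\tau\bar g_w-f)\big]\le(2\beta+\kappa)\tau^2+\lambda\tau N(w).
\]
Dividing by $a\tau$ and using \eqref{eq:hinge} and $2\beta<\kappa$ proves (2).

\textbf{Step 3}: Global optimality for the hinge loss.

Let $\tau=1$, $Z=\{(w,c):|c|\le1\}$ and $\Gamma(z)=\E_n\,y\phi_z(x)-\lambda N(w)$. Whenever $T\le1$,
\[
L_n(z_1,z_2)=1-\Gamma(z_1)-\Gamma(z_2)+\kappa|c_1c_2|.
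\]
A global minimum exists by coercivity, and Step 1 applies to it. Hence $\Gamma^*=\max_Z\Gamma$ is attained and $\min L_n=1-\Gamma^*$. Using a maximizer $z$ in \eqref{eq:path} gives $\Gamma^*\le\Gamma(z_1)+\kappa$, which is the first assertion of (3).

Varying only the first branch shows that $z_1$ is a local maximizer of $\Gamma$ on $Z$. Let $\mathcal V\subset\R$ be the set of values of $\Gamma$ at all such local maximizers. This set does not depend on $\kappa$. It is countable, because each element is the supremum of $\Gamma$ over the part of $Z$ in some ball with rational center and radius. It is also semialgebraic: $\Gamma$ is semialgebraic, local maximality is a first-order condition over the reals, and the Tarski--Seidenberg theorem applies. A countable semialgebraic subset of $\R$ is finite.

Choose $\kappa_0>0$ so that $\mathcal V$ has no element in $(\Gamma^*-\kappa_0,\Gamma^*)$. For $\kappa<\kappa_0$ we obtain $\Gamma(z_1)=\Gamma^*$.
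\end{proof}

\subsection{Proof of Lemma~\ref{lem:inactive}}

\begin{proof}
Suppose that all $c_j$ are non-zero, and that the pair $(1,2)$ minimizes $|c_ic_j|$. For small $|s|$, form $\theta(s)$ by dilating $z_1$ by $1+s/|c_1|$ and $z_2$ by $1-s/|c_2|$. Then $T$ is constant and $N$ is affine in $s$. The output is
\[
f_\theta+s\big(\phi_{z_1}/|c_1|-\phi_{z_2}/|c_2|\big),
\]
where the term in parentheses is bounded by $2$ in absolute value. The minimum over pairs is at most $(|c_1|+s)(|c_2|-s)$, with equality at $s=0$. Therefore, for $s\ne0$,
\[
L(\theta(s))+L(\theta(-s))-2L(\theta)\le(4\beta-2\kappa)s^2<0,
\]
a contradiction. So $c_j=0$ for some $j$. This branch outputs zero for every $w_j$, and dilating $w_j$ by $1-s$ lowers $L$ unless $w_j=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof3}

Let $\nu$ be the uniform probability measure on $[-1,1]^d$. Norms and inner products of functions are taken with respect to $\nu$. Define the triangular wave
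\[
\Lambda(t)=1-2\dist(t,2\mathbb Z),\qquad\text{so that}\qquad\Lambda(t+1)=-\Lambda(t).
\]
The $r$-fold composition of $t\mapsto2t_+-4(t-\frac12)_+$ equals $\dist(2^rt,2\mathbb Z)$ on $[0,1]$. Thus $r$ hidden layers of width two compute $\Lambda(2^rt)$ on this interval.

\begin{proof}
Put $\e=10^{-6}a$ and $\eta=10^{-3}$. The proof has four steps.

\textbf{Step 1}: Two classifiers of width $k$.

Write $x=(x^{(1)},x^{(2)})\in\R^k\times\R^k$. Let $2^r$ be the least power of two that is at least $400k^2$, and put $\omega=2^r/k\ge400k$. For $i=1,2$, define
\[
S_i(x)=\sum_{j=1}^k\big(x^{(i)}_j\big)_+,\qquad h_i=\sgn\Lambda(\omega S_i).
\]
These functions take values in $\{-1,1\}$ almost everywhere. Let $\mathcal A=\{h_1=h_2\}$ be the set where they agree.

The base network has hidden widths $k,2,\dots,2$, with $r$ layers of width two. Since $S_i/k\in[0,1]$ on the cube, it computes every multiple of $\Lambda(\omega S_i)$. A large multiple gives $w_i$ with $\|\bar g_{w_i}-h_i\|_1\le\e$. Set $B=\max_iN(w_i)$.

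The next lemma says that a function which ignores one direction cannot match these classifiers. It is proved in Section~\ref{sec:geom}.

\begin{lemma}\label{lem:geom}
Let $u:\R^{2k}\to\R$ be continuous and constant on every line parallel to some $v\ne0$.
\begin{itemize}[leftmargin=2em]
\item[(a)] If $\|v^{(i)}\|_\infty=\|v\|_\infty$, then $\|u-h_i\|_1\ge0.49$.
\item[(b)] If $\|v^{(1)}\|_\infty=\|v^{(2)}\|_\infty$, then $\int_{\mathcal A}|u-h_2|\,d\nu\ge0.12$.
\end{itemize}
\end{lemma}

From now on, suppose for a contradiction that a model of first-layer width at most $2k-1$ satisfies Definition~\ref{def:benign} with some $V$ and $\tau$.

\textbf{Step 2}: Every valley contains an accurate point.

Say that a measurable function $\mu$ has \emph{type $i$} if $\eta\le\mu h_i\le\frac12$ almost everywhere. Let $P_\mu$ be the distribution with $x\sim\nu$ and $\E[y\mid x]=\mu(x)$. Put
\[
\psi(t)=\tfrac12\big(\ell(t)-\ell(-t)\big),\qquad u_\theta=\psi(f_\theta)/\psi(\tau).
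\]
The function $\psi$ is odd and $1$-Lipschitz, and $\psi(\tau)\ge\frac12(\ell(\tau)-\ell(0))\ge a\tau/2$. The regularized population loss, divided by $\psi(\tau)$, is
\begin{equation}\label{eq:J}
J_\mu(\theta)=U(\theta)-\langle\mu,u_\theta\rangle,\qquad
U(\theta)=\frac{V(\theta)+\frac12\int\big(\ell(f_\theta)+\ell(-f_\theta)\big)d\nu}{\psi(\tau)}.
\end{equation}
Note that $U$ does not depend on $\mu$. We pass from datasets to distributions by the following lemma, proved in Section~\ref{sec:transfer}.

\begin{lemma}\label{lem:transfer}
Let $\tilde\ell\ge0$ be continuous, let $V$ be continuous and coercive, and let $P$ be a compactly supported distribution of samples. Let $G(x,y,\theta)$ be continuous. Suppose that on every dataset, every local minimum of $\E_n\tilde\ell(f_\theta(x),y)+V(\theta)$ satisfies $\E_nG(x,y,\theta)\le0$. Put $J(\theta)=\E_P\tilde\ell(f_\theta(x),y)+V(\theta)$. Then each connected component $\mathcal K$ of each set $\{J<t\}$ contains a minimizer $\theta$ of $J$ over $\mathcal K$ with $\E_PG(x,y,\theta)\le0$.
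\end{lemma}

Let $\mu$ have type $i$, and apply the lemma to the inequality of Definition~\ref{def:benign} with $w=w_i$. Each component of each set $\{J_\mu<t\}$ contains a minimizer $\theta$ over that component with
\[
\E_{P_\mu}(1-yf_\theta/\tau)_+\le1-\langle\mu,\bar g_{w_i}\rangle+\e\le1-\|\mu\|_1+2\e.
\]
For fixed $x$, the convex function $t\mapsto\E[(1-yt)_+\mid x]$ has its minimum $1-|\mu(x)|$ at $t=h_i(x)$. Its one-sided slopes there have magnitudes $|\mu(x)|$ and $(1-|\mu(x)|)/2$, both at least $\eta$. Hence $\|f_\theta/\tau-h_i\|_1\le2\e/\eta$. Since $h_i=\psi(\tau h_i)/\psi(\tau)$,
\begin{equation}\label{eq:close}
\|u_\theta-h_i\|_1\le\frac2a\,\|f_\theta/\tau-h_i\|_1\le\frac{4\e}{a\eta}\le0.01.
\end{equation}
In particular, some global minimizer of $J_\mu$ satisfies \eqref{eq:close}.

\textbf{Step 3}: One valley contains an inaccurate point.

For $i=1,2$, define the following function of type $i$:
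\[
\mu_i=h_i\cdot\big(\tfrac14\mathbb I_{\mathcal A}+\eta\,\mathbb I_{\mathcal A^c}\big).
\]
Then $|\mu_1-\mu_2|\le2\eta$. Let $\theta_1$ be a global minimizer of $J_{\mu_1}$ with $\|u_{\theta_1}-h_1\|_1\le0.01$. Let $\mathcal K$ be the component of $\{J_{\mu_2}<J_{\mu_2}(\theta_1)+\eta\}$ that contains $\theta_1$. By Step 2, it also contains a point $\theta_2$ with $\|u_{\theta_2}-h_2\|_1\le0.01$.

Define
\[
E_i=\big\{\theta:\ \text{some }v\in\ker W(\theta)\text{ has }\|v^{(i)}\|_\infty=\|v\|_\infty=1\big\}.
\]
These two sets are closed, by continuity of $W$ and compactness of the unit sphere. They cover the parameter space, because $W(\theta)$ has fewer than $2k$ rows. The function $u_\theta$ is constant along $\ker W(\theta)$, so Lemma~\ref{lem:geom}(a) gives $\theta_1\notin E_1$ and $\theta_2\notin E_2$. Since $\mathcal K$ is connected, it contains a point $\theta'\in E_1\cap E_2$.

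Thus $\|v^{(1)}\|_\infty-\|v^{(2)}\|_\infty$ is non-negative at one non-zero vector of $\ker W(\theta')$ and non-positive at another. If the two vectors are parallel, this difference vanishes at both. Otherwise it vanishes somewhere on the segment between them, which avoids zero. In either case, Lemma~\ref{lem:geom}(b) gives
\begin{equation}\label{eq:far}
\int_{\mathcal A}|u_{\theta'}-h_2|\,d\nu\ge0.12.
\end{equation}

\textbf{Step 4}: The regularizer cancels.

We tilt the labels in favor of $\theta'$ by setting
\[
\mu_3=\mu_2+\tfrac18\,\mathbb I_{\mathcal A}\,\sgn(u_{\theta'}-h_2).
\]
On $\mathcal A$ we have $\mu_3h_2\in[\frac18,\frac38]$, so $\mu_3$ has type $2$. Let $\theta_3$ be a global minimizer of $J_{\mu_3}$ with $\|u_{\theta_3}-h_2\|_1\le0.01$. By the choice of the three points,
\[
J_{\mu_2}(\theta')<J_{\mu_2}(\theta_1)+\eta,\qquad
J_{\mu_1}(\theta_1)\le J_{\mu_1}(\theta_3),\qquad
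J_{\mu_3}(\theta_3)\le J_{\mu_3}(\theta').
\]
Add these inequalities and use \eqref{eq:J}. All values of $U$ cancel, leaving
\[
\langle\mu_3-\mu_2,\;u_{\theta'}-u_{\theta_3}\rangle<\langle\mu_1-\mu_2,\;u_{\theta_1}-u_{\theta_3}\rangle+\eta.
\]
By \eqref{eq:far}, the left side is at least $(0.12-0.01)/8>0.013$. The right side is at most $2\eta\cdot2.02+\eta<0.006$. This contradiction proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{sec:geom}

\begin{proof}
Clipping $u$ to $[-1,1]$ preserves its invariance and does not increase $|u-h_i|$. So assume that $|u|\le1$, and normalize $\|v\|_\infty=1$.

The coordinate hyperplanes cut $[-1,1]^{2k}$ into unit cubes $C$ of equal measure. They are indexed by patterns $(\xi^{(1)},\xi^{(2)})\in\{0,1\}^k\times\{0,1\}^k$, with $S_i(x)=\xi^{(i)}\cdot x^{(i)}$ on $C$. Call $C$ \emph{$i$-fast} if $|\xi^{(i)}\cdot v^{(i)}|\ge\frac12$. If some coordinate of $v^{(i)}$ has absolute value one, flipping that coordinate of $\xi^{(i)}$ changes $\xi^{(i)}\cdot v^{(i)}$ by one. Then at least half of the patterns $\xi^{(i)}$ give $i$-fast cubes.

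Fix an $i$-fast cube $C$. On all of $\R^{2k}$, define
\[
q(x)=u(x)\,\sgn\Lambda\big(\omega\,\xi^{(i)}\cdot x^{(i)}\big),\qquad t=\frac1{\omega\,\xi^{(i)}\cdot v^{(i)}}.
\]
Then $q(x+tv)=-q(x)$ and $|t|\le2/\omega$. Consequently,
\[
2\Big|\int_Cq\,dx\Big|=\Big|\int_Cq\,dx-\int_{C+tv}q\,dx\Big|
\le\operatorname{vol}\big(C\triangle(C+tv)\big)\le2\sum_{j=1}^{2k}|tv_j|\le\frac{8k}\omega .
\]
Thus $|\int_Cuh_i\,dx|\le0.01$. The same argument for the constant function gives $|\int_Ch_i\,dx|\le0.01$.

For (a), use $|u-h_i|=1-uh_i$. Its average is at least $0.99$ on at least half of the cubes.

For (b), at least a quarter of the cubes are both $1$-fast and $2$-fast. Almost everywhere,
\[
\mathbb I_{\mathcal A}\,|u-h_2|=\tfrac12(1+h_1h_2)-\tfrac12u(h_1+h_2).
\]
On such a cube, $|\int_Ch_1h_2\,dx|\le10^{-4}$, because $h_1$ and $h_2$ depend on disjoint coordinates. The displayed function therefore has average at least $0.48$ on each of these cubes.
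\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}

\begin{proof}
The function $J$ is continuous and coercive. Hence $\mathcal K$ is open and bounded, $J=t$ on its boundary, and $\min_{\overline{\mathcal K}}J<t$.

Choose datasets in the support of $P$ whose empirical measures converge weakly to $P$. The integrands are uniformly continuous on $\operatorname{supp}P\times\overline{\mathcal K}$, so the empirical losses and $\E_nG$ converge uniformly on $\overline{\mathcal K}$ to $J$ and $\E_PG$. Let $\theta_n$ minimize the $n$-th empirical loss over $\overline{\mathcal K}$. For large $n$ it lies in the open set $\mathcal K$, so it is a local minimum and $\E_nG(x,y,\theta_n)\le0$. Any limit point of $(\theta_n)$ minimizes $J$ over $\overline{\mathcal K}$, hence lies in $\mathcal K$, and satisfies $\E_PG\le0$.
\end{proof}

\section{Conclusions}

In binary classification, a coercive landscape whose local minima all compete with a given ReLU architecture requires no growth with the number of samples. Twice the width and one more layer always suffice, and in the worst case no regularizer can save a single first-layer neuron. For the square loss, no constant factor suffices, while a factor of order $1/\e$ does. It remains open to find the optimal factor for regression, and to identify conditions on the data under which the zero branch can find a descent direction efficiently.

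\appendix

\section{Proof of Theorem~\ref{thm:fc}}

\begin{proof}
We first embed the two-branch network in $F$. The first $l-1$ hidden layers hold the two copies side by side, with zero weights between them. The four neurons of the last hidden layer have pre-activations $g_{w_1}+c_1$, $g_{w_1}-c_1$, $g_{w_2}+c_2$ and $g_{w_2}-c_2$. The output weights are $(1,-1,1,-1)$ and the output bias is $-c_1-c_2$. This defines an injective affine map $\iota$ with $F_{\iota(\theta)}=f_\theta$.

Every parameter vector of $F$ is uniquely of the form $\vartheta=\iota(\theta)+\zeta$, with $\zeta$ orthogonal to the direction space of the image of $\iota$. Using Euclidean norms, define
\[
\hat V(\vartheta)=V(\theta)+2\sqrt{d+1}\,\Big[\big(1+\|\iota(\theta)\|+\|\zeta\|\big)^{l+1}-\big(1+\|\iota(\theta)\|\big)^{l+1}\Big].
\]
This function is continuous, and it is coercive because $\hat V\ge V(\theta)+\|\zeta\|$.

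Next we bound the sensitivity of $F$ on the ball $\|\vartheta\|\le\rho$. Let $o_j$ be the output of layer $j$ with a coordinate $1$ appended, so that $1\le\|o_j\|$ and $\|o_0\|\le\sqrt{d+1}$. From $\|o_j\|\le\rho\|o_{j-1}\|+1$ we get $\|o_j\|\le\sqrt{d+1}\,(1+\rho)^j$. For a second vector $\vartheta'$ in the ball,
\[
\|o_j-o_j'\|\le\rho\,\|o_{j-1}-o'_{j-1}\|+\sqrt{d+1}\,(1+\rho)^{j-1}\|\vartheta-\vartheta'\|.
\]
By induction over the $l+1$ affine layers, $\vartheta\mapsto F_\vartheta(x)$ is Lipschitz on the ball with constant $C_\rho=(l+1)\sqrt{d+1}\,(1+\rho)^l$.

Suppose that $\zeta\ne0$, put $\rho=\|\iota(\theta)\|+\|\zeta\|$, and replace $\zeta$ by $(1-s)\zeta$. The data term rises by at most $sC_\rho\|\zeta\|$, while $\hat V$ falls by $2sC_\rho\|\zeta\|+o(s)$. Hence every local minimum, and in particular every global minimum, has $\zeta=0$. On that subspace the loss equals the two-branch loss, which proves (1) and (2).

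For the last assertion, choose $\kappa>2\beta$, $\tau\in(0,1]$ and $\lambda>0$ with $\lambda B+2\kappa\tau\le a\e$, and apply Theorem~\ref{thm:two}(2).
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}

\begin{proof}
The loss is coercive because $V$ is. At $s\circ(w_0,1)$ it equals
\[
\ell(-s)+s\Big[a\Big(1-\frac1{2n}\Big)+\lambda N(w_0)\Big],
\]
which has a negative derivative at $s=0$. So the origin is not a local minimum.

Let $z\ne0$ be a local minimum. The function $s\mapsto L_n(s\circ z)$ is convex on $[0,\infty)$, so $L_n(z)\le L_n(0)=\ell(0)$. Since $\ell(t)\ge\ell(0)+at$, this gives
\[
\E_n\,y\phi_z(x)\ge\Big(1-\frac1{2n}\Big)|c|+\frac\lambda aN(w).
\]
If $c=0$, this forces $w=0$, which is excluded. If $c\ne0$ and some $y_i\phi_z(x_i)\le0$, the left side is at most $(1-\frac1n)|c|$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:many}}

\begin{proof}
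The loss is coercive because $V$ is. Let $\theta$ be a local minimum. By Lemma~\ref{lem:inactive}, we may assume that $z_M=0$. Write $T=T(\theta)$ and $\rho(x,y)=\partial_t\tilde\ell(f_\theta(x),y)$. Dilating all branches by $1+s$ keeps the minimum over pairs at zero, and differentiating at $s=0$ gives
\[
\E_n[\rho f_\theta]=-\gamma T^2-\lambda N(\theta)\le-\gamma T^2.
\]
Now replace $z_M$ by $s\circ z$, for any $z=(w,c)$ and small $s>0$. Some $j<M$ has $|c_j|\le T/(M-1)$, so the pair penalty is at most $s\gamma T|c|$. Local minimality gives
\[
\E_n[\rho\,\phi_z]\ge-2\gamma T|c|-\lambda N(w).
\]
Sum this over the branches of $\theta'$. By convexity,
\begin{align*}
Q_n(f_{\theta'})-Q_n(f_\theta)&\ge\E_n[\rho(f_{\theta'}-f_\theta)]\\
&\ge\gamma T^2-2\gamma T\,T(\theta')-\lambda N(\theta')\ge-\gamma T(\theta')^2-\lambda N(\theta').\qedhere
\end{align*}
\end{proof}

\section{Proof of Proposition~\ref{prop:square}}

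\begin{proof}
We use $\nu$ and $\Lambda$ from Section~\ref{sec:proof3}. Define constants, depending only on $m$, by
\[
\sigma_1=10^{-4},\quad\sigma_{j+1}=(\sigma_j/32)^2,\qquad
\alpha_d=\tfrac12,\quad\alpha_{j-1}=\alpha_j\sigma_j/2,\qquad\e=\alpha_0.
\]
They satisfy
\begin{equation}\label{eq:sums}
\sum_{i>j}4\sqrt{\sigma_i}\le\sigma_j/4\quad(j\ge1),\qquad\sum_{i\ge1}4\sqrt{\sigma_i}\le0.1.
\end{equation}
Let $\omega\ge2$ be a power of two with $\sqrt{6d/\omega}<\sigma_d$, and let $h_j(x)=\sqrt3\,\Lambda(\omega x_j)$. Since $\Lambda(\omega x_j)=\Lambda(2\omega\cdot\frac{x_j+1}2)$, one architecture of width two computes all these functions. They satisfy $\|h_j\|_2=1$ and $h_j(x_0)=0$, where $x_0=\frac1{2\omega}(1,\dots,1)$. Write $\|f\|_*=\|f\|_2+|f(x_0)|$.

Suppose that the conclusion fails for some model and some $V$. Let $\theta_0$ minimize $V$, and subtract a constant so that $V(\theta_0)=0$. Put $K=\max\{1,10\|f_{\theta_0}\|_*\}$. Divide the outputs and labels by $K$, and $V$ by $K^2$. After this rescaling, $\|f_{\theta_0}\|_*\le0.1$, and every local minimum on every dataset satisfies
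\begin{equation}\label{eq:good}
Q_n(f_\theta)\le Q_n(h_j+K')+\e\qquad\text{for all }j\in[d],\ |K'|\le1.
\end{equation}

\textbf{Step 1}: One network correlates with all the $h_j$.

We construct $\theta_1,\dots,\theta_d$ whose outputs $f_j=f_{\theta_j}$ satisfy
\begin{equation}\label{eq:ind}
V(\theta_j)\le\alpha_j,\qquad\|f_j-f_{j-1}\|_*\le4\sqrt{\sigma_j},\qquad|\langle f_j,h_j\rangle|\ge\sigma_j/2.
\end{equation}
Suppose that $\theta_{j-1}$ has been constructed. By \eqref{eq:sums}, $\|f_{j-1}\|_*\le0.2$. Write $\alpha=\alpha_j$, $\sigma=\sigma_j$ and $\Delta_\theta=f_\theta-f_{j-1}$. Let $P$ draw $(x_0,f_{j-1}(x_0))$ with probability $1-\alpha$, and otherwise draw $(x,f_{j-1}(x)+h_j(x))$ with $x\sim\nu$. Its regularized loss is
\[
J(\theta)=V(\theta)+(1-\alpha)\Delta_\theta(x_0)^2+\alpha\|\Delta_\theta-h_j\|_2^2.
\]
Since $J(\theta_{j-1})\le\alpha+\alpha\sigma/2$, the point $\theta_{j-1}$ lies in a component $\mathcal K$ of $\{J<\alpha+\alpha\sigma\}$.

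The competitor $h_j+f_{j-1}(x_0)$ has risk at most $0.04\alpha$ under $P$. By \eqref{eq:good} and Lemma~\ref{lem:transfer}, some $\theta\in\mathcal K$ has
\[
\alpha\|\Delta_\theta-h_j\|_2^2\le0.04\alpha+\e\le\alpha/4,
\]
and hence $\langle\Delta_\theta,h_j\rangle\ge\frac12$. This inner product is zero at $\theta_{j-1}$. By connectedness, it equals $\sigma$ at some $\theta'\in\mathcal K$. Expanding $J(\theta')<\alpha+\alpha\sigma$ gives
\[
V(\theta')+(1-\alpha)\Delta_{\theta'}(x_0)^2+\alpha\|\Delta_{\theta'}\|_2^2<3\alpha\sigma.
\]
All three terms are non-negative and $\alpha\le\frac12$. Thus $V(\theta')\le\alpha$ and $\|\Delta_{\theta'}\|_*\le2\sqrt{3\sigma}\le4\sqrt\sigma$. The correlations of $f_{j-1}$ and $f_{\theta'}$ with $h_j$ differ by $\sigma$, so one of $\theta_{j-1},\theta'$ satisfies \eqref{eq:ind}. Call it $\theta_j$.

By \eqref{eq:sums} and \eqref{eq:ind}, the last output satisfies $\|f_d\|_2\le0.2$ and $|\langle f_d,h_j\rangle|\ge\sigma_d/4$ for every $j$.

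\textbf{Step 2}: First-layer width $m$ does not allow this.

Since $m<d$, there is $v\in\ker W(\theta_d)$ with $\|v\|_\infty=|v_j|=1$ for some $j$. Along each line $t\mapsto x+tv$, the function $f_d$ is constant, while $h_j$ has period $2/\omega$ and mean zero. Cut each chord of the cube in direction $v$ into full periods and one remainder at its end. The full periods contribute nothing to $\langle f_d,h_j\rangle$. The remainders lie within sup-distance $2/\omega$ of the boundary of the cube, in a set of $\nu$-measure at most $2d/\omega$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
|\langle f_d,h_j\rangle|\le\sqrt3\,\|f_d\|_2\sqrt{2d/\omega}<\sigma_d/5,
\]
which contradicts Step 1.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lsls} S.~Liang, R.~Sun, J.~D. Lee and R.~Srikant. Adding one neuron can eliminate all bad local minima. arXiv:1805.08671, 2018.
\bibitem{kk} K.~Kawaguchi and L.~P. Kaelbling. Elimination of all bad local minima in deep learning. arXiv:1901.00279, 2019.
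\bibitem{sk} J.~Sohl-Dickstein and K.~Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909, 2019.
\bibitem{lss} S.~Liang, R.~Sun and R.~Srikant. Revisiting landscape analysis in deep neural networks: Eliminating decreasing paths to infinity. arXiv:1912.13472, 2019.
\bibitem{lss2} S.~Liang, R.~Sun and R.~Srikant. Achieving small test error in mildly overparameterized neural networks. arXiv:2104.11895, 2021.
\bibitem{bbel} E.~Boursier, M.~Bowditch, M.~Englert and R.~Lazi\'c. Favorability of loss landscape with regularization requires both large overparametrization and initialization. \emph{TMLR}, 2026. arXiv:2505.22578.
\bibitem{hv} B.~D. Haeffele and R.~Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{pp} K.~Pieper and A.~Petrosyan. Nonconvex regularization for sparse neural networks. arXiv:2004.11515, 2020.
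\bibitem{kud} R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, S.~Arora and R.~Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. arXiv:1906.06247, 2019.
\bibitem{ss} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem{vbb} L.~Venturi, A.~S. Bandeira and J.~Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.
\bibitem{pact} J.~Choi et al. PACT: Parameterized clipping activation for quantized neural networks. arXiv:1805.06085, 2018.
\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ks} A.~R. Klivans and A.~A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 75(1), 2009.
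\bibitem{fur} Z.~Furman, S.~W\"aldchen, Y.~Bei and L.~Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
\bibitem{ysj} C.~Yun, S.~Sra and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. \emph{NeurIPS}, 2019. arXiv:1810.07770.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.
\end{thebibliography}

\end{document}
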